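# Near-Optimal Sweep Complexity of Derivative-Free Robust Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the maximum of $N$ smooth, Lipschitz, possibly nonconvex scenario functions of $n$ variables from exact function values. Two-phase methods combine *sweeps*, which evaluate every scenario once, with *local evaluations* of selected scenarios. Let the Lipschitz constants and the initial gap equal one. We give a randomized method that finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-9/4})$ sweeps, in any dimension, and $\tilde O(n\epsilon^{-17/4})$ local evaluations. We prove that every randomized two-phase method needs $\Omega(\epsilon^{-9/4})$ sweeps, provided that $n$ and the ratio of $N$ to the number of local evaluations exceed fixed powers of $1/\epsilon$, and $\log N\le\epsilon^{-1/2}$. A variant of the method uses $\tilde O(n+n^{1/5}\epsilon^{-2})$ sweeps.

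**Keywords** Derivative-Free Optimization · Robust Optimization · Oracle Complexity · Randomized Sketching

**Mathematics Subject Classification** 90C56 · 90C47 · 90C60 · 68Q25

## 1 Introduction

The subject of this paper is the *robust optimization problem*

$$\min_{x\in\mathbb R^n}\Psi(x),\qquad \Psi(x)\triangleq\max_{1\le i\le N}f_i(x),\qquad f_i\triangleq f(\cdot,u^i),\tag{1}$$

where the scenarios $u^1,\dots,u^N$ form a finite uncertainty set or a fine sample of an infinite one. The functions $f_i$ are smooth and may be nonconvex. Only their values can be computed.

Menickelly and Wild [13] solve such problems in two alternating phases. The first builds models for a small working set of scenarios, and the second evaluates the whole sample at one design. They prove that accumulation points are stationary, but give no rate. Their sample must become dense in the uncertainty set, so $N$ is typically enormous. We call one evaluation of every scenario a *sweep* and ask how many sweeps are needed.

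If a sweep also returned all gradients, $O(\epsilon^{-2})$ sweeps would suffice [7]. Derivative-free methods for composite problems [8, 9, 11] model every component at every iteration, and the best of these bounds is $O(n\epsilon^{-2})$ sweeps. We show that the factor $n$ can be replaced by $\epsilon^{-1/4}$ and, in high dimension with many scenarios, by no smaller power of $1/\epsilon$. With the constants of Assumption 1 equal to one, and with $\tilde O$ hiding logarithms, the results are as follows.

- A randomized method needs $\tilde O(\epsilon^{-9/4})$ sweeps and $\tilde O(N\epsilon^{-9/4}+n\epsilon^{-17/4})$ function values in total. A variant needs $\tilde O(n+n^{1/5}\epsilon^{-2})$ sweeps (Theorem 1).
- Every randomized method that makes at most $Q$ evaluations outside its sweeps needs $\Omega(\epsilon^{-9/4})$ sweeps, if $n\ge\epsilon^{-7}$ and $Q\epsilon^{-19}\le N\le\exp(\epsilon^{-1/2})$ (Theorem 2).

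The second result bounds sweeps. It does not bound the total cost of methods that evaluate large subsets of the scenarios in an arbitrary pattern.

The closest earlier work concerns convex problems. Carmon, Jambulapati, Jin, and Sidford [5] combine ball acceleration [4] with rejection sampling to minimize a maximum of Lipschitz convex functions in $\tilde O(\epsilon^{-2/3})$ sweeps; see also [1, 10]. Placing their method in a proximal-point loop for (1) would lead to $\tilde O(\epsilon^{-8/3})$ sweeps. In [6], the same authors predict function values from random sketches of computed gradients. Dyadic refresh schedules appear there and in [2, 19]. We use all of these ideas. What is new in our algorithm is to form the sketches from function values and share them across many nonconvex steps, at a rate balanced against the acceleration.

Our lower bound uses randomly rotated chains [3, 18] and the second-moment method for sparse mixtures [12]. Its new ingredient is to hide each link of the chain statistically, inside the Gaussian gradients of a few scenarios.

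Section 2 fixes the optimality measure and the cost model. Section 3 gives a method that draws scenarios from an exact distribution, and Section 4 implements these draws with few sweeps. Section 5 bounds the cost, and Section 6 proves the lower bound. Section 7 discusses the scope of the results.

## 2 Optimality Measure and Cost

**Assumption 1** *Constants $L,G,\Delta>0$ and a point $x^0$ are known such that the following hold.*

a. ***(Smoothness)*** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$.*

b. ***(Bounded gradients)*** *$\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.*

c. ***(Bounded gap)*** *$\Psi(x^0)-\inf\Psi\le\Delta$.*

We use the optimality measure of [13, 15], scaled by $L$:

$$\Theta(x)\triangleq\min_d\theta(x,d),\qquad \theta(x,d)\triangleq\max_i\{f_i(x)+\nabla f_i(x)^\top d\}+\tfrac L2\|d\|^2-\Psi(x).$$

By minimax duality [13, Proposition 2],

$$-\Theta(x)=\min_\lambda\Big\{\sum_i\lambda_i(\Psi(x)-f_i(x))+\frac1{2L}\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|^2\Big\},\tag{2}$$

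where $\lambda$ ranges over probability vectors. We call $x$ *$\epsilon$-stationary* if $\Theta(x)\ge-\epsilon^2/L$.

**Definition 1** A *two-phase method* may randomize and compute freely. It accesses (1) through two operations, in any adaptive order.

- A *sweep* chooses points $x_1,\dots,x_N$ and then receives $f_1(x_1),\dots,f_N(x_N)$.
- A *local evaluation* chooses $i$ and $x$ and receives $f_i(x)$.

Our algorithm always sweeps at a common point. The lower bound allows the points to differ.

The bounds depend on

$$\tau\triangleq\frac G\epsilon,\qquad T\triangleq\frac{L\Delta}{\epsilon^2},\qquad \mathcal W(T,\tau)\triangleq T\tau^{1/4}+T^{3/4}\tau^{1/2}.$$

We assume $T,\tau\ge1$. Replacing $f_i(x)$ by $L\epsilon^{-2}f_i(\epsilon x/L)$ gives $L=\epsilon=1$, $G=\tau$, and $\Delta=T$. We use this normalization in Sections 3–5 and Appendix A. From now on, $O(\cdot)$ hides only absolute constants.

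## 3 A Method with Exact Scenario Sampling

Let $c\ge1$ be a parameter, and let $\Lambda=C\log(2NT\tau c)$ for a sufficiently large absolute constant $C$. Set $\bar\tau=2\tau$ and

$$\alpha=\frac1{2c},\quad \eta=\frac1{\Lambda^8\bar\tau^2},\quad S=\Big\lceil\frac\Lambda\eta\Big\rceil,\quad K=\Big\lceil\frac\Lambda\alpha\Big\rceil,\quad r=\frac1{\Lambda^2\sqrt c},\quad h=\frac1{\Lambda^2\bar\tau^2n^{3/2}}.$$

Write $\delta_i(x,d)\triangleq(f_i(x+hd)-f_i(x))/h$. At the current iterate $x$, let $a_i$ be the forward-difference gradient of $f_i$ with step $h$. It is defined for every $i$, but will be computed for only a few. Smoothness gives

$$|\delta_i(x,d)-\nabla f_i(x)^\top d|\le \tfrac h2\|d\|^2,\qquad \|a_i-\nabla f_i(x)\|\le \tfrac h2\sqrt n,\qquad \|a_i\|\le\bar\tau.\tag{3}$$

Define affine models and a distribution on the scenarios by

$$\ell_i(d)\triangleq f_i(x)+a_i^\top d,\qquad \pi_i(d)\triangleq\frac{\exp(\Lambda\ell_i(d))}{\sum_j\exp(\Lambda\ell_j(d))}.$$

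Algorithm 1 minimizes a smoothed version of $\theta(x,\cdot)$ by an accelerated proximal scheme of the type in [6, 16]. Each proximal step is computed by stochastic gradient descent. The reference point $y$ does not influence the iterates. Its *resets* mark the times at which Section 4 will need a sweep.

**Algorithm 1: Method with Exact Scenario Sampling**

Sweep at $x^0$. For $k=0,1,\dots$, do the following with $x=x^k$.

1. Set $d\leftarrow0$ and $z\leftarrow0$.
2. Repeat the following *stage* $K$ times.
   - Set $w_0\leftarrow z$ and reset $y\leftarrow z$.
   - For $s=0,\dots,2S-1$:
     - If $\|w_s-y\|>r$, reset $y\leftarrow w_s$.
     - Draw $i$ from $\pi((1-\alpha)d+\alpha w_s)$.
     - Set $w_{s+1}\leftarrow(1-\eta)w_s+\eta((1-\alpha)z-\alpha a_i)$.
   - Set $z\leftarrow\frac1S\sum_{s=S}^{2S-1}w_s$, and then $d\leftarrow(1-\alpha)d+\alpha z$.
3. Sweep at $x+d$. If $\Psi(x+d)>\Psi(x)-\frac12$, return $x$. Otherwise set $x^{k+1}\leftarrow x+d$.

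The following properties are proved in Appendix A.

**Proposition 1** *Let Assumption 1 hold. Algorithm 1 makes $O(\Lambda^{10}\tau^2cT)$ draws. With probability at least $0.95$, it returns a point with $\Theta\ge-1$, it makes $O(\Lambda^4cT)$ resets, and $\sum_k\|x^{k+1}-x^k\|=O(T)$.*

## 4 A New Derivative-Free Algorithm

To draw from $\pi$, we need approximate values of all the $\ell_i$. These do not require gradient estimates that are accurate in norm. It suffices to have random estimates that are accurate along directions chosen independently of them.

We use either of two parameter settings:

- **(A)** $b=\min\{T,\tau\}$, $\;c=(\tau^2/b)^{1/4}$, $\;J=\lceil\log_2\tau\rceil$;
- **(B)** $c=n^{1/5}$, $\;J=\lceil\log_2c^4\rceil$, $\;b=2^J$.

Let $\sigma_k=\sum_{l<k}\|x^{l+1}-x^l\|$. At iteration $k$, the *anchor* $X_j$ of level $j\in\{0,\dots,J\}$ is the first iterate $x^l$ with $\lfloor\sigma_l/2^j\rfloor=\lfloor\sigma_k/2^j\rfloor$. Thus $X_{j+1}$ changes only when $X_j$ does, and $\|x^k-X_0\|\le1$. We decompose $\nabla f_i(X_0)=\sum_{j=0}^JD_{ij}$, where

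$$D_{ij}\triangleq\nabla f_i(X_j)-\nabla f_i(X_{j+1})\quad(j<J),\qquad D_{iJ}\triangleq\nabla f_i(X_J).$$

Whenever level $j$ gets a new anchor, draw $k_j=\lceil c\min\{2^j,b\}\rceil$ independent uniform vectors $g\in\{-1,1\}^n$. For all $i$, form the *sketch*

$$\hat D_{ij}\triangleq\frac1{k_j}\sum_g\big(\delta_i(X_j,g)-\delta_i(X_{j+1},g)\big)g,$$

omitting the second term when $j=J$. This takes at most $2k_j$ sweeps. In setting (B), we instead let $\hat D_{iJ}$ be the forward-difference gradient at $X_J$, which takes $n$ sweeps. Put $\hat a_i\triangleq\sum_j\hat D_{ij}$.

**Algorithm 2: Derivative-Free Method with Shared Sketches**

Run Algorithm 1 with the following additions.

1. At the start of each outer iteration, update the anchors and sketches.
2. At each reset, use one sweep to obtain $\delta_i(x,(1-\alpha)d+\alpha y)$ for all $i$.
3. To draw from $\pi(p)$, where $p=(1-\alpha)d+\alpha w_s$, form the predictions
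$$\hat\ell_i\triangleq f_i(x)+\delta_i(x,(1-\alpha)d+\alpha y)+\alpha\hat a_i^\top(w_s-y).$$
Propose $i$ with probability proportional to $\exp(\Lambda\hat\ell_i)$, and compute $a_i$ by $n$ local evaluations. Accept with probability $\min\{1,\exp(\Lambda(\ell_i(p)-\hat\ell_i)-1)\}$. Repeat until a proposal is accepted.

We halt the algorithm if it would exceed the budgets in Theorem 1.

## 5 Complexity Analysis

This section proves the upper bound.

**Theorem 1** *Let Assumption 1 hold, with $T,\tau\ge1$. With probability at least $3/4$, Algorithm 2 returns an $\epsilon$-stationary point within the following budgets.*

- *In setting (A): $O(\Lambda^4\mathcal W(T,\tau))$ sweeps and $O(\Lambda^{10}n\tau^2\mathcal W(T,\tau))$ local evaluations, where $\Lambda=O(\log(2NT\tau))$.*
- *In setting (B): $O(\Lambda n+\Lambda^4n^{1/5}T)$ sweeps and $O(\Lambda^{10}n^{6/5}\tau^2T)$ local evaluations, where $\Lambda=O(\log(2NT\tau n))$.*

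We first bound the directional error of the sketches.

**Lemma 1** *Fix the outer iterates, a scenario $i$, and a vector $v$, independently of the sign vectors. For an absolute constant $C_1$, with probability at least $1-2(J+1)e^{-\Lambda/C_1}$,*

$$|(\hat a_i-a_i)^\top v|\le\Lambda c^{3/2}\|v\|.\tag{4}$$

*Proof* For fixed $D$, the variable $(D^\top g)(g^\top v)$ has mean $D^\top v$. As a product of sub-Gaussian variables, it has subexponential norm $O(\|D\|\|v\|)$. By Bernstein's inequality [17], for $u\ge1$ the average of $k$ copies has error $O(u\|D\|\|v\|/\sqrt k)$ with probability at least $1-2e^{-u}$.

At every randomized level, $\|D_{ij}\|\le2^{j+1}$. In both settings,

$$\sum_{j=0}^J\frac{2^{j+1}}{\sqrt{c\min\{2^j,b\}}}=O\Big(\frac{2^J}{\sqrt{cb}}\Big)=O(c^{3/2}),$$

because consecutive terms grow by a factor of at least $\sqrt2$. By (3), all the finite-difference errors together contribute $O(\|v\|)$. So does the difference between $\nabla f_i(x^k)$ and $\nabla f_i(X_0)$. Taking $u=\Lambda/C_1$ proves (4). ∎

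Next we count the sweeps that the sketches use.

**Lemma 2** *If the path of outer iterates has length $O(T)$, the sketches use $O(\Lambda cT)$ sweeps in setting (A) and $O(\Lambda(n+cT))$ sweeps in setting (B).*

*Proof* Level $j$ has $1+O(T/2^j)$ anchors. A randomized level therefore costs $O(c\min\{2^j,b\}(1+T/2^j))=O(cb+cT)$ sweeps. We have $b\le T$ in (A) and $cb\le2n$ in (B). The top level in (B) costs $O(n+nT/2^J)=O(n+cT)$. There are $O(\Lambda)$ levels. ∎

*Proof* **(of Theorem 1)** Call a draw *valid* if (4) holds with $v=w_s-y$ for all $i$. For a valid draw, (3) and the bounds $\|w_s-y\|\le r$ and $\|d\|,\|y\|\le\bar\tau$ give

$$|\ell_i(p)-\hat\ell_i|\le\Lambda^{-2}+\alpha\Lambda c^{3/2}r\le\Lambda^{-1}.$$

The exponential in the acceptance rule then lies in $[e^{-2},1]$. Hence, conditionally on all sign vectors and on the past, the accepted index has law exactly $\pi(p)$. The expected number of proposals is at most $e^2$.

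The accepted indices determine all iterates, anchors, and reference points. Up to the first invalid draw, the signs and accepted indices therefore have the same joint law as in an ideal experiment, in which Algorithm 1 runs independently of the signs. Lemma 1 applies to every draw of the ideal experiment. By a union bound over scenarios and draws, all draws are valid with probability at least $0.95$, once $C$ is large enough.

So, with probability at least $0.9$, all draws of Algorithm 2 are valid and the conclusions of Proposition 1 hold. On this event, Proposition 1 and Lemma 2 bound the number of sweeps. By Markov's inequality, with probability at least $0.9$ there are $O(\Lambda^{10}\tau^2cT)$ proposals before the first invalid draw. Each costs $n$ local evaluations. Finally, $cT\le\mathcal W(T,\tau)$ in setting (A). ∎

## 6 A Matching Lower Bound

We now show that the sweep count in setting (A) is optimal up to its logarithmic factor.

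**Theorem 2** *There are absolute constants $C',\kappa>0$ with the following property. Suppose that $Q\ge1$ and*

$$C'\le T\le\tau^2,\qquad n\ge\tau^7,\qquad \tau^{19}Q\le N\le e^{\sqrt\tau}.$$

*Consider any randomized two-phase method with at most $\kappa\mathcal W(T,\tau)$ sweeps and at most $Q$ local evaluations. On some instance satisfying Assumption 1, with probability at least $3/4$, its output is farther than $\epsilon/L$ from every $\epsilon$-stationary point.*

We will construct instances with $L=C_0$, $G=C_0\tau'$, and $\Delta=C_0T'$, where $C_0\ge1$ is absolute, and take $\epsilon=1/4$. The choice $\tau'=\tau/(4C_0)$ and $T'=T/(4C_0)^2$ gives the required parameters after rescaling. We drop the primes. Thus $T$ and $\tau$ are large, $T\le\tau^2$, $n\ge\tau^7$, $N\ge\tau^{19}Q$, and $\log N=O(\sqrt\tau)$. The remaining notation of this section is independent of Sections 3–5.

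### 6.1 The Instance

For a small absolute constant $\kappa_1>0$, set

$$b=\lfloor\min\{T,\tau\}\rfloor,\quad E=\lfloor T/b\rfloor,\quad B=Eb,\quad c=\lfloor\kappa_1(\tau^2/b)^{1/4}\rfloor\ge2,\quad M=Bc.$$

Then $M=\Omega(\mathcal W(T,\tau))$, $M=O(\tau^{9/4})$, $E\le2\tau$, and $(E-1)\tau\le2B$.

The instance has $E$ *epochs*. Each epoch consists of $b$ consecutive *blocks*, and each block has $c$ *layers*. A sweep will uncover at most one layer. The scenarios of an epoch stay switched off until that epoch is reached, so they cannot be sketched in advance.

**Hidden directions.** Let $p=\lfloor n/2\rfloor$ and write $x=(y,z)\in\mathbb R^p\times\mathbb R^p$, ignoring any remaining coordinate. Draw independent, uniformly random orthonormal families

$$\{v_{k,j}:1\le k\le B,\ 0\le j\le c\}\quad\text{and}\quad\{w_\nu:2\le\nu\le E\}$$

in the two factors. Define orthonormal coordinates

$$h_k=v_{k,0}^\top y,\qquad r_k=\frac1{\sqrt{c-1}}\sum_{j=1}^{c-1}v_{k,j}^\top y,\qquad q_k=v_{k,c}^\top y,\qquad t_\nu=w_\nu^\top z,$$

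and put $q_0=2$. Let $\tilde v_{k,j}=\sqrt{c-1}\,v_{k,j}$ for $0<j<c$, and $\tilde v_{k,j}=v_{k,j}$ otherwise. Layer $\ell=(k-1)c+j$, where $1\le j\le c$, has the vector

$$\mu_\ell\triangleq500c\,(\tilde v_{k,j-1}-\tilde v_{k,j}).$$

We have $\|\mu_\ell\|=O(c^{3/2})$, so $\|\mu_\ell\|\le\tau$ for large $\tau$. The average of $\mu_\ell^\top y$ over block $k$ is $500(h_k-q_k)$.

**Scenarios.** Let $R=C_2\tau$ for a large absolute constant $C_2$, and let $m=\lceil4\tau^2R^2\rceil$. Give each epoch its own group of $N_0=\lfloor(N-1)/E\rfloor$ scenarios. The remaining scenarios are *nominal* and have $a_i=0$.

Each layer has $m$ *tags*. Place the tags of each epoch on distinct, uniformly random scenarios of its group. For scenarios in the groups, draw independent vectors $\xi_i\sim\mathcal N(0,\tau^2I/p)$. Set $a_i=\xi_i+\mu_\ell$ if $i$ carries a tag of layer $\ell$, and $a_i=\xi_i$ if it is untagged.

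**Functions.** Fix smooth nondecreasing functions $\psi,\sigma,\phi$ on $\mathbb R$, with bounded first and second derivatives, such that

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\sigma$ is bounded and nonnegative, $\sigma'\le10$, and $\sigma'=10$ on $[-10,10]$;
- $\phi=0$ on $[-\frac12,\frac12]$, $\phi'\le10$, and $\phi'=10$ outside $(-1,1)$.

Define

$$\Gamma(y,z)\triangleq\sum_{k=1}^B\Big[\psi(q_{k-1})\sigma(h_k)+\psi(q_k)\big(\sigma(r_k)+\sigma(q_{k-1})\big)+\phi(q_k)\Big]+\sum_{\nu=2}^E\Big[\psi(q_{(\nu-1)b})\sigma(t_\nu)+\phi(t_\nu)\Big].$$

The *switch* of a scenario in epoch $\nu\ge2$ is $H_i(z)=\psi(t_\nu/R)$. All other scenarios have $H_i=1$. Put

$$\Phi_i(y,z)\triangleq-\Gamma(y,z)+H_i(z)\,a_i^\top y.$$

For $\|y\|\le1$, let $\omega(y)=\frac12\|y\|^2$ and $\rho(y)=y$. For $\|y\|>1$, let $\omega(y)=\|y\|-\frac12$ and $\rho(y)=(2-1/\|y\|)\,y/\|y\|$. The map $\rho$ is 1-Lipschitz, is bounded by 2, and has an $O(1)$-Lipschitz Jacobian. With $\hat y=R\rho(y/R)$ and $\hat z=R^2\rho(z/R^2)$, the instance is

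$$f_i(y,z)\triangleq R^2\omega(y/R)+R^3\omega(z/R^2)+\Phi_i(\hat y,\hat z),\qquad x^0=0.$$

**Regularity.** Let $V$ be the span of the $v_{k,j}$. We call the instance *regular* if

- (R1) $\|\xi_i\|\le2\tau$ for all $i$;
- (R2) the projection of each $\xi_i$ onto $V$ has norm at most $1/(25\sqrt B)$;
- (R3) for each layer, the mean of $\xi_i$ over its $m$ tagged scenarios has norm at most $1/R$.

We use a standard concentration bound [17]. Let $v$ be $\mathcal N(0,I/p)$, or uniform on the unit sphere of a subspace of dimension at least $p/2$. For a fixed orthogonal projector $\Pi$ of rank $k$ and any $u>0$,

$$\|\Pi v\|^2=O((k+u)/p)\quad\text{with probability at least }1-2e^{-u}.\tag{5}$$

In the Gaussian case, also $\mathbb P(\|v\|>2)\le e^{-p/2}$. We always take $u$ to be a large constant times $\sqrt\tau$, which suffices for all union bounds below. Since $\tau^2B\dim V=O(\tau^{25/4})$ and $p=\Omega(\tau^7)$, the instance is regular with probability at least $0.95$.

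**Lemma 3** *A regular instance satisfies Assumption 1 with $L=O(1)$, $G=O(\tau)$, and $\Delta=O(T)$. If $\|y\|\ge R$ or $\|z\|\ge R^2$, every convex combination of the gradients $\nabla f_i(y,z)$ has norm at least 1.*

*Proof* Each coordinate occurs in $O(1)$ terms of $\Gamma$. Hence $\|\nabla\Gamma\|=O(\sqrt B)=O(\tau)$ and $\|\nabla^2\Gamma\|=O(1)$. Since $\|a_i\|\le3\tau$, on $\{\|y\|\le2R\}$ we have $\|\nabla\Phi_i\|=O(\tau)$ and $\|\nabla^2\Phi_i\|=O(1)$, with constants independent of $C_2\ge1$. The chain rule gives the bounds on $L$ and $G$. In the stated region, the two $\omega$ terms have a gradient of norm at least $R$, and this dominates for large $C_2$.

For the gap, note that $\Psi(0)\le0$ and that $\Psi$ is at least a nominal scenario function. Moreover,

$$\Gamma(\hat y,\hat z)\le O(B)+10\sqrt B\|y\|+10\sqrt{E-1}\|z\|.$$

For $0\le s\le R$, we have $R^2\omega(y/R)\ge s\|y\|-s^2/2$ and $R^3\omega(z/R^2)\ge s\|z\|-Rs^2/2$. Therefore $\Psi\ge-O(B)-50R(E-1)\ge-O(T)$. ∎

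### 6.2 Location of the Stationary Points

Every approximately stationary point lies at the end of the chain.

**Lemma 4** *On a regular instance, every $\frac14$-stationary point satisfies $\|y\|<R$ and $q_B>9$.*

*Proof* By (2), there is a probability vector $\lambda$ such that $\sum_i\lambda_i(\Psi-f_i)\le1$ and $\gamma\triangleq\sum_i\lambda_i\nabla f_i$ has norm at most $\frac12$. Lemma 3 gives $\|y\|<R$ and $\|z\|<R^2$. Near this point, therefore,

$$f_i=\tfrac12\|y\|^2+\tfrac1{2R}\|z\|^2-\Gamma+H_ia_i^\top y.$$

Let $P=\max_iH_ia_i^\top y\ge0$. Then $\sum_i\lambda_iH_ia_i^\top y\ge P-1$.

*Step 1: the completed blocks form a prefix.* Put $g_k=\partial\Gamma/\partial q_k$. All terms of this derivative are nonnegative, and

$$g_k\ge\phi'(q_k)+\psi(q_{k+1})\sigma'(q_k),$$

where the last term is absent for $k=B$. Equality holds if $\psi'(q_k)=0$. Every layer has $\mu_\ell^\top v_{k,c}\le0$, so $a_i^\top v_{k,c}\le1/25$ by (R2). The component of $\gamma$ along $v_{k,c}$ now gives $q_k>g_k-1\ge-1$.

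It follows that $q_k\ge1$ implies $q_k>9$. Also, $q_{k+1}>9$ is incompatible with $q_k\in(-1,1)$, since then $g_k\ge10$. Hence there is an index $J$ with $q_k>9$ for $1\le k<J$ and $q_k<1$ for $k\ge J$. We have $g_k\in[10,20]$ for $k<J$ and $g_k\in[0,10]$ otherwise. Suppose, for a contradiction, that $J\le B$.

*Step 2: comparison with a target.* Define $y^*$ by

$$(h_k,r_k,q_k)(y^*)=\begin{cases}(10,10,g_k),&k<J,\\(2,2,2),&k=J,\\(0,0,g_k),&k>J,\end{cases}$$

with no component orthogonal to these coordinates. Each triple is nondecreasing, so $\mu_\ell^\top y^*\le0$ for all $\ell$. Since $\|y^*\|\le25\sqrt B$, (R2) gives $a_i^\top y^*\le1$. With $d=y-y^*$, we obtain

$$\tfrac12\|d\|\ge\gamma^\top(d,0)\ge(y-\nabla_y\Gamma)^\top d+P-2.$$

We bound the inner product one coordinate at a time.

- For $k<J$, the coordinates $s=h_k,r_k$ contribute $(s-\sigma'(s))(s-10)\ge\frac12(s-10)^2$.
- The coordinates $s=r_J,q_J$ each contribute at least $s(s-2)\ge\frac12(s-2)^2-2$.
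- The coordinate $h_J$ contributes $\frac12(h_J-2)^2+\chi(h_J)$, where $\chi(s)\triangleq(s-2)(s/2+1-\sigma'(s))$.
- Every other coordinate contributes the square of the corresponding component of $d$.

Consequently,

$$\tfrac12\|d\|^2-\tfrac12\|d\|+\chi(h_J)+P\le6.\tag{6}$$

The properties of $\sigma$ give $\chi\ge-32$ everywhere and $\chi(s)>7$ for $s\le1.1$. Thus (6) implies $\|d\|\le10$, $h_J>1.1$, and $P<39$.

*Step 3: block $J$ is switched on.* Let $\nu$ be the epoch of block $J$. Suppose that $\nu\ge2$ and $t_\nu\le2R$. Since $(\nu-1)b<J$, we have $\partial\Gamma/\partial t_\nu=\sigma'(t_\nu)+\phi'(t_\nu)\ge10$. Also, $a_i^\top y\le1+30\tau$. The component of $\gamma$ along $w_\nu$ is then at most

$$2-10+\|\psi'\|_\infty(1+30\tau)/R<-1$$

for large $C_2$, which is impossible. Hence $H_i=1$ throughout epoch $\nu$.

Averaging over the tagged scenarios of block $J$ and using (R3), we get $P\ge500(h_J-q_J)-1>49$. This contradicts Step 2. ∎

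### 6.3 One Layer per Sweep

Let $\mathcal V_0=\{v_{1,0}\}$. For $\ell=(k-1)c+j$, obtain $\mathcal V_\ell$ from $\mathcal V_{\ell-1}$ by adding $v_{k,j}$. If $j=c$ and $k<B$, also add $v_{k+1,0}$, and add $w_\nu$ when $k=(\nu-1)b$. Then $\mu_\ell$ involves only vectors in $\mathcal V_\ell\setminus\mathcal V_{\ell-2}$, where $\mathcal V_{-1}=\emptyset$. Write $s_\nu=(\nu-1)bc$.

Fix a method with fewer than $M$ sweeps and at most $Q$ local evaluations. *Period* $s\ge0$ consists of its local evaluations after $s$ sweeps, together with its choice of the points of the next sweep or of its output. We consider a game that gives the method more information:

- at the start of period $s$, it is told $\mathcal V_s$;
- sweep $s$ returns $a_i^\top\hat y_i$ for all scenarios in epochs with $s_\nu<s$;
- a local evaluation of scenario $i$ returns $a_i$.

The game stops, without answering, as soon as one of the following rules fails in the current period $s$.

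- **(a)** Every chosen point has $|v^\top\hat y|\le\frac12$ and $|w^\top\hat z|\le\frac12$ for all hidden directions $v,w$ outside $\mathcal V_s$.
- **(b)** Let $\nu$ be the epoch of layer $s+1$. For each scenario $i$ of this epoch, let $\Pi_i$ project onto the span of its vectors $\hat y_i$ in sweeps $s_\nu+1,\dots,s+1$. Then $\|\Pi_i\mu_\ell\|^2\le\tau^2/p$ for all $\ell\ge s+2$.
- **(c)** No locally evaluated scenario carries a tag of a layer $\ell>s$.

Under (a), every term of $\Gamma$ that involves a direction outside $\mathcal V_s$ vanishes. So do the switches of all epochs with $s_\nu>s$. Until the game stops, its answers therefore determine the true function values, and it reproduces the run of the method.

**Lemma 5** *With probability at least $0.9$, no rule fails.*

*Proof* Fix $s<M$, and let $A$ be the event that a rule first fails in period $s$. We run the game only through period $s$ and delete the tags of layers $\ell>s$ one at a time. Rule (c) always refers to the tags that remain.

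*Deleting one tag.* Let $\mathbb P$ and $\mathbb P'$ be the laws before and after deleting a tag of a layer $\ell>s$. Condition on the hidden directions, the method's random choices, and the positions of the other tags. The position $I$ of this tag is uniform on a set $\mathcal F$ of at least $N_0/2$ otherwise untagged scenarios.

For $i\in\mathcal F$, consider the vectors along which sweeps measure $a_i$ before the first local evaluation of $i$. Apply Gram–Schmidt to them, obtaining $e_1,e_2,\dots$. Each $e_j$ is determined by earlier answers. Under $\mathbb P'$, the numbers $Y_j=\sqrt p\,a_i^\top e_j/\tau$ are standard normal given the past, and they are independent across scenarios within a sweep.

Under $\mathbb P$ given $I=i$, the only change before that local evaluation is that $Y_j$ has mean $\beta_j=\sqrt p\,\mu_\ell^\top e_j/\tau$. If there are any measurements, rule (b) in the period preceding the last one gives $\sum_j\beta_j^2\le1$. The likelihood ratio is

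$$Z_i=\exp\Big(\sum_j\big(\beta_jY_j-\tfrac12\beta_j^2\big)\Big).$$

Under $\mathbb P'$, each of $Z_i$, $Z_iZ_{i'}$ for $i\ne i'$, and $Z_i^2\exp(-\sum_j\beta_j^2)$ is the final value of a martingale with mean one. Hence $\mathbb E'Z_i^2\le e$, and the average $\bar Z$ over $\mathcal F$ has variance at most $e/|\mathcal F|$.

Let $O_i$ be the event that a local evaluation of $i$ is requested. At most $Q$ of these events occur. By the Cauchy–Schwarz inequality,

$$\mathbb P(A\setminus O_I)\le\mathbb E'[\bar Z\mathbf 1_A]\le\mathbb P'(A)+\sqrt{e/|\mathcal F|},\qquad \mathbb P(O_I)=\frac1{|\mathcal F|}\sum_{i\in\mathcal F}\mathbb E'[Z_i\mathbf 1_{O_i}]\le\sqrt{eQ/|\mathcal F|}.$$

Therefore $\mathbb P(A)\le\mathbb P'(A)+5\sqrt{Q/N_0}$.

*After all deletions.* Now drop the conditioning. Rule (c) cannot fail in period $s$. To bound the failure probabilities of (a) and (b), let the game run without stopping. Given $\mathcal V_s$, the points chosen through period $s$ are independent of the remaining directions. Each of these directions is uniform on a sphere in a subspace of dimension at least $p/2$. The same is true of $\mu_\ell/\|\mu_\ell\|$ for $\ell\ge s+2$.

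We have $\|\hat y\|,\|\hat z\|=O(\tau^2)$, so (5) gives rule (a). It also gives

$$\|\Pi_i\mu_\ell\|^2=O\big(c^3(bc+\sqrt\tau)/p\big)=O(\kappa_1^3\tau^2/p),$$

which implies (b) for small $\kappa_1$. This estimate is where the exponent $1/4$ arises. By a union bound, both rules hold in period $s$ except with probability $1/(20M)$.

There are at most $Mm$ deletions for each of $M$ periods. The total failure probability is at most

$$\tfrac1{20}+5M^2m\sqrt{Q/N_0}=\tfrac1{20}+O(\tau^{9/2+4-9})\le0.1.\qquad∎$$

*Proof* **(of Theorem 2)** Choose $\kappa$ so that the method makes fewer than $M$ sweeps. With probability at least $0.85$, the instance is regular and no rule fails. Since $v_{B,c}\notin\mathcal V_{M-1}$, the output then satisfies $|v_{B,c}^\top\hat y|\le\frac12$. By Lemma 4, every $\frac14$-stationary point has $v_{B,c}^\top\hat y>9$. The map $y\mapsto\hat y$ is 1-Lipschitz, so the output is at distance more than $8>\epsilon/L$ from all such points. By averaging, this occurs with probability at least $0.85$ on some fixed regular instance. ∎

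The two theorems together determine the exponent.

**Corollary 1** *Let $L=G=\Delta=1$. Let $n$, $Q$, and $N$ be bounded by a fixed polynomial in $1/\epsilon$, with $n\ge\epsilon^{-7}$, $Q\ge n\epsilon^{-5}$, and $N\ge Q\epsilon^{-19}$. For two-phase methods with at most $Q$ local evaluations, the least number of sweeps that guarantees an $\epsilon$-stationary point with probability $3/4$ is $\tilde\Theta(\epsilon^{-9/4})$ as $\epsilon\to0$.*

## 7 Practical Considerations

**Infinite uncertainty sets.** Suppose that Assumption 1 holds over a compact set $\mathcal U\subset\mathbb R^m$. Take a sample whose maximum is everywhere within $\epsilon^2/L$ of the maximum over $\mathcal U$. By (2), an $\epsilon$-stationary point for the sample is $\sqrt2\epsilon$-stationary for $\mathcal U$. If $f$ is Lipschitz in $u$, uniformly in $x$, there is such a sample with $\log N$ of order $m\log(1/\epsilon)$. Theorem 1 then applies with a sweep count polynomial in $m$.

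**Precision and constants.** The algorithm uses small finite-difference steps, and the analysis assumes exact values. We have not counted arithmetic operations or tested an implementation. The logarithmic factors, and the exponents 7 and 19 in Theorem 2, have not been optimized.

**Open cases.** We do not know whether the factor $n^{1/5}$ in setting (B) is optimal. We also do not know whether methods using partial sweeps can reduce the total number of evaluations polynomially below $N\epsilon^{-9/4}$.

## A Proof of Proposition 1

Fix an outer iterate $x$, and define

$$F(d)\triangleq\Lambda^{-1}\log\sum_i\exp(\Lambda\ell_i(d)),\qquad q(d)\triangleq F(d)+\tfrac12\|d\|^2-\Psi(x).$$

Then $\nabla F=\sum_i\pi_ia_i$ and $0\preceq\nabla^2F\preceq\Lambda\bar\tau^2I$. By (3),

$$|q(d)-\theta(x,d)|\le\tfrac18\quad\text{whenever }\|d\|\le\bar\tau.\tag{7}$$

The minimizer $d^*$ of $q$ and the minimizer of $\theta(x,\cdot)$ both lie in this ball. By induction, so do all the vectors $d,z,w_s$ of Algorithm 1, and $\|w_s-(1-\alpha)z\|\le\alpha\bar\tau$ during each stage.

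### A.1 One Stage

Consider a stage that starts from $(d,z)$ and ends at $(d_+,z_+)$. It performs stochastic gradient descent with step $\eta$ on

$$H(w)\triangleq F((1-\alpha)d+\alpha w)+\tfrac\alpha2\|w\|^2+\tfrac{1-\alpha}2\|w-z\|^2.$$

We have $I\preceq\nabla^2H\preceq\eta^{-1}I$. Let $z^*$ minimize $H$, and put $\zeta=\alpha/\Lambda^3$.

**Lemma 6** *Given the past, with probability at least $1-e^{-\Lambda}$, we have $\|z_+-z^*\|\le2\zeta$ and $H(z_+)\le H(z^*)+2\zeta^2$, and the stage makes at most $3+2\Lambda^3\sqrt c\,\|z_+-z\|$ resets.*

*Proof* Let $\bar w_s$ be the iterates of exact gradient descent from $z$ with step $\eta$, and put $e_s=w_s-\bar w_s$. The exact update is a $(1-\eta)$-contraction. The stochastic update adds a conditionally centered vector $\xi$ of norm at most $\beta=2\eta\alpha\bar\tau$.

We bound $e_s$ by the hyperbolic-cosine argument of [14]. For $\nu>0$, the function $t\mapsto\cosh(\nu\sqrt t)$ is convex and increasing. Since $\|v+\xi\|^2\le\|v\|^2+\beta^2+2v^\top\xi$, it follows that

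$$\mathbb E\cosh(\nu\|v+\xi\|)\le\cosh(\nu\|v\|)\cosh(\nu\beta)$$

for fixed $v$. Let $m_s=\mathbb E\cosh(\nu\|e_s\|)$. Convexity of $\log\cosh$ and Jensen's inequality give $m_{s+1}\le m_s^{1-\eta}e^{\nu^2\beta^2/2}$. Hence $m_s\le e^{\nu^2\beta^2/(2\eta)}$. Optimizing over $\nu$ in Markov's inequality gives

$$\mathbb P(\|e_s\|>\zeta)\le2e^{-\eta\zeta^2/(2\beta^2)}=2e^{-\Lambda^2/8}.$$

Assume from now on that $\|e_s\|\le\zeta$ for all $s\le2S$. For $s\ge S$, we have $\|\bar w_s-z^*\|\le2\bar\tau e^{-\Lambda}\le\zeta$, and so $\|w_s-z^*\|\le2\zeta$. This proves the first claim.

The stochastic gradients $g_s=(w_s-w_{s+1})/\eta$ have norm at most $2\alpha\bar\tau$. Expanding $\|w_{s+1}-z^*\|^2$ and summing gives

$$\frac1S\sum_{s=S}^{2S-1}g_s^\top(w_s-z^*)\le\frac{2\zeta^2}{\eta S}+2\eta\alpha^2\bar\tau^2\le\zeta^2.$$

The terms $(\nabla H(w_s)-g_s)^\top(w_s-z^*)$, replaced by zero when $\|w_s-z^*\|>2\zeta$, are martingale differences bounded by $4\alpha\bar\tau\zeta$. By Azuma's inequality, their average exceeds $\zeta^2$ with probability at most $e^{-\Lambda^3/32}$. Convexity now proves the second claim. The exceptional probabilities sum to at most $e^{-\Lambda}$.

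For the resets, recall the standard bounds for exact gradient descent:

$$H(\bar w_u)-H(z^*)\le\frac{\|z-z^*\|^2}{2\eta u},\qquad \|\bar w_{s+1}-\bar w_s\|^2\le2\eta\big(H(\bar w_s)-H(\bar w_{s+1})\big).$$

By Cauchy–Schwarz, the exact path between times $u\ge1$ and $2u$ has length at most $\|z-z^*\|$. So does its first step. Its length up to time $2S$ is therefore at most

$$(2+\log_22S)\|z-z^*\|\le\Lambda(\|z_+-z\|+2\zeta).$$

Between consecutive resets, the exact path travels at least $r-2\zeta\ge r/2$. Dividing by $r/2$ and counting the initial reset proves the third claim. ∎

### A.2 One Outer Iteration

**Lemma 7** *Let $D=-\Theta(x)$, and suppose that the conclusions of Lemma 6 hold at all $K$ stages. Then the final $d$ satisfies $\theta(x,d)\le-D+\frac12$ and $\|d\|=O(1+D)$, and there are $O(\Lambda^4c(1+D))$ resets.*

*Proof* Define $\mathcal E=q(d)-q(d^*)+\frac12\|z-d^*\|^2$. By (7) and strong convexity, its initial value is at most $2D+\frac12$. By (2), $D\le\tau^2/2$.

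Strong convexity of $H$ and convexity of $F$ give

$$H(z^*)+\tfrac12\|z^*-d^*\|^2\le H(d^*)\le(1-\alpha)F(d)+\alpha\big(F(d^*)+\tfrac12\|d^*\|^2\big)+\tfrac{1-\alpha}2\|z-d^*\|^2.$$

Combining this with $H(z_+)\le H(z^*)+2\zeta^2$ and $\|d_+\|^2\le(1-\alpha)\|d\|^2+\alpha\|z_+\|^2$, we get

$$q(d_+)-q(d^*)+\tfrac12\|z^*-d^*\|^2+\tfrac14\|z_+-z\|^2\le(1-\alpha)\mathcal E+2\zeta^2.$$

Young's inequality gives $\|z_+-d^*\|^2\le(1+\frac\alpha2)\|z^*-d^*\|^2+4(1+\frac2\alpha)\zeta^2$. Hence

$$\mathcal E_++\tfrac14\|z_+-z\|^2\le(1-\tfrac\alpha2)\mathcal E+7\alpha\Lambda^{-6}.\tag{8}$$

After $K$ stages, $\mathcal E\le e^{-\Lambda/2}(\tau^2+\frac12)+14\Lambda^{-6}\le\frac14$. With (7), this gives the bound on $\theta(x,d)$. Strong convexity gives $\|d\|\le\|d^*\|+1=O(1+D)$.

Summing (8) over the stages gives $\sum\|z_+-z\|^2=O(1+D)$. By Lemma 6 and Cauchy–Schwarz, the number of resets is

$$O\big(K+\Lambda^3\sqrt{cK(1+D)}\big)=O(\Lambda^4c(1+D)).\qquad∎$$

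*Proof* **(of Proposition 1)** Each accepted step lowers $\Psi$ by at least $\frac12$, so there are at most $2T+1$ outer iterations. Each makes $2SK=O(\Lambda^{10}\tau^2c)$ draws. With probability at least $0.95$, Lemma 6 applies to every stage.

On this event, write $D_k=-\Theta(x^k)$. Smoothness and Lemma 7 give

$$\Psi(x^k+d)-\Psi(x^k)\le\theta(x^k,d)\le-D_k+\tfrac12.$$

The returned point therefore has $D_k<1$. An accepted step lowers $\Psi$ by at least $\max\{\frac12,D_k-\frac12\}\ge(1+D_k)/4$, so $\sum_k(1+D_k)\le4T+2$. Summing the bounds of Lemma 7 completes the proof. ∎
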